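# Sharp step size conditions for Crank-Nicolson and higher order Galerkin schemes in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Apel and Flaig introduced three Crank-Nicolson schemes for parabolic optimal control, and they treated variable time steps under the condition $\tau_{i+1}-\tau_i=\mathcal O(\tau^2)$. We embed these schemes in a family of time discretizations of degree $r$. For unconstrained linear-quadratic problems with distributed control, a self-adjoint operator such as the Laplacian, and solutions which are smooth in time, we determine on every time grid, up to constants, the worst case error of the control at the Gauss points. With Gauss quadrature of the cost functional the order is always $r+1$. With exact integration or Lobatto quadrature the error depends on explicit signed sums of powers of the step sizes, and a full order can be lost. In particular, the bound $\mathcal O(\tau^2)$ is superfluous for the midpoint scheme, but cannot be enlarged for the Störmer-Verlet and Galerkin schemes. For their analogues of even degree it is not sufficient. On suitable grids with step size ratios at most two, half an order is lost even for a polynomial solution of the heat equation control problem.

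## 1 Introduction

This paper determines how the accuracy of the commuting schemes of Apel and Flaig [1], and of their analogues of higher degree, depends on the time grid. When discretization and optimization commute, the adjoint scheme is dictated by the state scheme and by the quadrature of the cost functional. We show that this quadrature decides whether the step sizes may be chosen freely.

We consider the problem

$$\min\int_0^1\frac12\|y-y_d\|^2+\frac\nu2\|u\|^2\,\mathrm dt,\qquad y'+Ay=u,\quad y(0)=y_0, \tag{1}$$

with fixed $\nu>0$ in a real Hilbert space $H$. The operator $A$ is self-adjoint and nonnegative, and it has an orthonormal basis of eigenvectors. The main examples are:

1. the heat equation, with $H=L^2(\Omega)$ and homogeneous Dirichlet or Neumann conditions;
2. the systems of ordinary differential equations obtained from it by finite elements.

The solution of (1) is characterized by the state equation together with

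$$-p'+Ap=g:=y_d-y,\qquad p(1)=0,\qquad \nu u=p. \tag{2}$$

In [1] the tracking term is evaluated by the trapezoidal rule (the Störmer-Verlet scheme CN1), by the midpoint rule (CN2), or exactly (the Galerkin scheme G1). The error of the control is measured by its maximum over the midpoints of the time steps. Second order is shown for CN1 with constant steps [1, Theorem 3.2], and for CN2 with variable steps [1, Theorem 4.2] which satisfy

$$\tau_{i+1}-\tau_i=\mathcal O(\tau^2),\qquad \tau=\max_i\tau_i. \tag{3}$$

Condition (3) holds for every grid generated by a $C^2$ function [1, Corollary 4.3]. The three stage Lobatto IIIA-IIIB pair is named there as a commuting scheme of higher order.

Order conditions for Runge-Kutta methods in optimal control are due to Hager [8] and to Bonnans and Laurent-Varin [4]. Flaig [7] verified them up to order six for Gauss, Radau and Lobatto methods. Such conditions do not give bounds which are uniform in $A$. Meidner and Vexler [11] and von Daniels, Hinze and Vierling [6] analyzed Petrov-Galerkin Crank-Nicolson schemes for finitely many time dependent controls. They obtain second order in $L^2$ with respect to time and need at most bounded step size ratios. A condition similar to (3) is used by Lang and Schmitt [10] as a sufficient condition for superconvergence of Peer methods.

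Symmetric schemes damp stiff components only weakly, so local errors can add up or cancel, depending on the grid and on the parity of the number of stages. This idea goes back to Ascher and Weiss [2], Kraaijevanger [9], and Burrage, Hundsdorfer and Verwer [5], and we use it here. In that theory the midpoint and Gauss methods lose accuracy for right hand sides which grow with the stiffness. In our setting the right hand sides are bounded, the Gauss variant is the robust one, and the loss is caused by the cost functional. We are not aware of earlier lower bounds for the variable step schemes considered here.

Our main result, Theorem 3.1, is a two-sided bound for the worst case error on each individual grid. For the heat equation and solutions which are smooth in time it has the following consequences.

- CN2 has order two on all grids.
- If neighbouring steps differ by at most $\delta$, then CN1 and G1 have error $\mathcal O(\tau^2+\delta)$. This is attained for every order of magnitude of $\delta$ between $\tau^2$ and $\tau$, so the bound in (3) is sharp.
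- For the three stage Lobatto pair, the worst case order of the control at the Gauss points is three on uniform grids, but only two on the grids $t_i=(i/N)^3$, which satisfy (3).
- There is a problem with polynomial data and solution for which CN1 and G1 have order exactly $3/2$ on suitable grids with step size ratios at most two.

Section 2 introduces the schemes and Section 3 proves the main theorem. Section 4 evaluates it on classes of grids. Section 5 gives examples with fixed data and $y_0=0$, as in [1].

We discretize in time only. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\nu$ and on the scheme, but not on the grid or the data. In upper bounds they do not depend on $A$. Everything decouples into eigenmodes, so it suffices to prove the estimates for finitely many modes and pass to the limit.

## 2 Time discretizations

### 2.1 A family of commuting schemes

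Let $0=t_0<\dots<t_N=1$, $T_i=(t_{i-1},t_i)$ and $\tau_i=t_i-t_{i-1}$. We write $\|\cdot\|_q$ for the norm of $L^q(0,1;H)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1;H)$.

Fix $r\ge1$. Let $\mathcal Y$ be the space of continuous $H$-valued piecewise polynomials of degree $r$, and $\mathcal P$ the space of discontinuous ones of degree $r-1$. Let $\Pi$ be the $L^2$ projection onto $\mathcal P$. The Legendre polynomials $L_k$ on $(-1,1)$, with $L_k(1)=1$, are transferred affinely to each $T_i$. The Gauss points are the zeros of $L_r$, and the Lobatto points are the zeros of $(1-x^2)L_r'$. Interpolation into $\mathcal Y$ at the Lobatto points is denoted by $I$.

For $\kappa\ge0$ put $Q=\Pi+\kappa(\mathrm{Id}-\Pi)$. The discrete problem for $(Y,U)\in\mathcal Y\times\mathcal P$ is

$$\min\ \frac12\langle QG,G\rangle+\frac\nu2\|U\|_2^2,\qquad G=Iy_d-Y,\qquad Y'+A\Pi Y=U,\quad Y(0)=y_0. \tag{4}$$

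The constraint is the continuous Galerkin method [3]. The value $\kappa=0$ gives Gauss quadrature of $\|G\|^2$, the value $\kappa=1$ gives exact integration, and $\kappa=(2r+1)/r$ gives Lobatto quadrature.

For $V\in\mathcal P$ let $SV=\varphi\in\mathcal Y$ solve $\varphi'+A\Pi\varphi=V$, $\varphi(0)=0$. The adjoint $P=S^*F\in\mathcal P$ is characterized by

$$\langle\varphi'+A\Pi\varphi,P\rangle=\langle\varphi,F\rangle\qquad\text{for all }\varphi\in\mathcal Y\text{ with }\varphi(0)=0. \tag{5}$$

Problem (4) is strictly convex in $U$, and its optimality condition is

$$\nu U=S^*QG. \tag{6}$$

### 2.2 Crank-Nicolson, Störmer-Verlet and Lobatto schemes

For $r=1$ let $G_i=G(t_i)$ and $P_i=\nu U|_{T_i}$, and put $\tau_{N+1}=0$, $P_{N+1}=0$. Then (6) reads

$$P_i-P_{i+1}+A\frac{\tau_iP_i+\tau_{i+1}P_{i+1}}2=\frac{\tau_i+\tau_{i+1}}2G_i+\frac{3-\kappa}{12}\bigl(\tau_i(G_{i-1}-G_i)+\tau_{i+1}(G_{i+1}-G_i)\bigr).$$

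For constant steps, $\kappa=0,1,3$ give the systems (OC CN2), (OC G1) and (OC CN1) of [1], in this order. The variable step scheme of [1, Section 4] is the one with midpoint quadrature, $\kappa=0$.

**Remark 2.1.** Discretize (1) by the Lobatto IIIA method with $r+1$ stages, whose adjoint is Lobatto IIIB. Interpolate the stage values by polynomials $Y$ and $U$ of degree $r$. Since $\int_{-1}^xL_r$ vanishes at the Lobatto points, the stage equations are equivalent to $Y'+A\Pi Y=\Pi U$. The component $U-\Pi U$ only increases the cost, so it vanishes at the optimum. Hence the Lobatto pair is (4) with $\kappa=(2r+1)/r$.

### 2.3 Stability

The following estimate is standard. We include the proof to show that it needs no condition on the grid.

**Lemma 2.2.** *The operator $S$ is well defined, $\|SV\|_\infty\lesssim\|V\|_1$, and $\|S^*F\|_\infty\lesssim\|F\|_1$.*

*Proof.* For an eigenvalue $\lambda$, one step transformed to $(-1,1)$ reads $\varphi_x+\zeta\Pi\varphi=f$, with $\zeta=\tau_i\lambda/2$ and $f=\tau_iV/2$. If $f=0$, testing with $\Pi\varphi$ gives

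$$\varphi(1)^2+2\zeta\int_{-1}^1(\Pi\varphi)^2=\varphi(-1)^2.$$

Therefore the map $\varphi\mapsto\bigl(\varphi(-1),(\varphi_x+\zeta\Pi\varphi)/(1+\zeta)\bigr)$ is injective for every $\zeta\in[0,\infty]$. This is clear for $\zeta=0$, and for $\zeta>0$ an element of the kernel is a multiple of $L_r$ vanishing at $-1$. By compactness the inverses are uniformly bounded.

Parseval's identity and the equivalence of norms for polynomials now yield

$$\|\varphi(t_i)\|\le\|\varphi(t_{i-1})\|+C\|V\|_{L^1(T_i)},\qquad \|\varphi\|_{L^\infty(T_i)}\lesssim\|\varphi(t_{i-1})\|+\|V\|_{L^1(T_i)}.$$

Summation gives the bound for $S$. The bound for $S^*$ follows by duality, because $\Pi$ is bounded in $L^1$. □

## 3 Error analysis on arbitrary time grids

We measure the error by

$$\mathrm{err}=\max\{\|U(t)-u(t)\|:\ t\text{ is a Gauss point}\}.$$

For $r=1$ this is the maximum over the midpoints used in [1]. For $0\le s\le1$ we measure regularity by

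$$M_s=\|y\|_{W^{r+2,1}}+\|p\|_{W^{r+2,1}}+\|(1+A)^sg\|_{W^{r+1,1}},$$

where $W^{k,1}=W^{k,1}(0,1;H)$. For $r=1$, the regularity assumed in [1, Theorem 3.2] implies $M_0<\infty$. The *worst case error* of a grid is

$$\mathcal E_s=\sup\{\mathrm{err}/M_s:\ (y_0,y_d)\text{ such that }0<M_s<\infty\}.$$

For lower bounds we assume that the spectrum has no large gaps:

$$\text{for some }c_A>1,\text{ each interval }[\Lambda,c_A\Lambda]\text{ with }\Lambda\ge1\text{ contains an eigenvalue of }A. \tag{S}$$

By Weyl's law this holds for the Dirichlet and Neumann Laplacians on bounded Lipschitz domains. Constants in lower bounds may depend on $c_A$.

Next we define a quantity which depends on the grid but not on $A$. Given a scale $\eta>0$, call step $j$ *long* if $\tau_j>\eta$ and *short* otherwise. For $1\le i\le m\le N$ let $j_1<j_2<\cdots$ be the long steps in the window $(i,m]=\{i+1,\dots,m\}$. Put

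$$\Phi(i,m)=\sum_k(-1)^{r(k-1)}\tau_{j_k}^{r+1},\qquad d_j=\min\Bigl\{\frac{\tau_j}\eta,\frac\eta{\tau_j}\Bigr\},\qquad D(i,m)=\sum_{j=i+1}^md_j,$$

and $\varrho_i=\eta^s\min\{1,\eta/\tau_i\}$. Finally let

$$\Gamma_s=\sup\bigl\{\varrho_i\,|\Phi(i,m)|:\ \eta>0,\ 1\le i\le m\le N,\ D(i,m)\le1\bigr\}. \tag{7}$$

**Theorem 3.1.** *Let $r\ge1$, $\kappa\ge0$ and $0\le s\le1$. On every time grid,*

$$\|Y-y\|_\infty+\|U-\Pi Iu\|_2\lesssim\tau^{r+1}M_0\qquad\text{and}\qquad\mathcal E_s\lesssim\tau^{r+1}+\kappa\Gamma_s.$$

*If* (S) *holds, then on every time grid*

$$\mathcal E_s\asymp\tau^{r+1}+\kappa\Gamma_s.$$

**Remark 3.2.** For $\kappa>0$ and under (S), the condition $\Gamma_s=\mathcal O(\tau^{r+1})$ is thus necessary and sufficient for full order. To read (7), think of the eigenmode with $\lambda=1/\eta$. The adjoint scheme runs backward through the window and collects the error $\Phi$. The quantity $D$ measures the damping on the way. The factor $\min\{1,\eta/\tau_i\}$ is the fraction of the collected error which appears in the control on $T_i$.

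The proof needs four lemmas. The first two reduce the error to an explicit sum. Put

$$W=S^*(Ig-\Pi Ig).$$

Let $\gamma_j$ be the constant value of $(Ig)^{(r)}$ on $T_j$. By the Hermite-Genocchi formula, $\gamma_j$ is an average of $g^{(r)}$ over $T_j$ with respect to a probability measure. Hence

$$\max_j\|\gamma_j\|+\sum_j\|\gamma_{j+1}-\gamma_j\|\lesssim\|g\|_{W^{r+1,1}}. \tag{8}$$

With the Bessel polynomials $b_k(\varepsilon)=\sum_{l=0}^k\varepsilon^lL_k^{(l)}(1)$ define

$$\beta(z)=\frac1{b_r(2/z)},\qquad R(z)=(-1)^r\frac{b_r(-2/z)}{b_r(2/z)},\qquad\beta(0)=0,\quad R(0)=1.$$

Write $\beta_j=\beta(\tau_jA)$ and $R_j=R(\tau_jA)$. We use the same symbols when $A$ is replaced by a number $\lambda$.

**Lemma 3.3.** *For every $g\in W^{r+1,1}$ we have $\|W\|_2\lesssim\tau^{r+1}\|g\|_{W^{r+1,1}}$. Moreover, with $c_r=r!/(2r+1)!$,*

$$\|W\|_{L^\infty(T_i)}=c_r\Bigl\|(1-\beta_i)\sum_{j=i+1}^NR_{i+1}\cdots R_{j-1}\,\beta_j\tau_j^{r+1}\gamma_j\Bigr\|+\mathcal O\bigl(\tau^{r+1}\|g\|_{W^{r+1,1}}\bigr). \tag{9}$$

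*Proof.* On $T_j$ we have $Ig-\Pi Ig=\frac{r!}{(2r)!}\tau_j^r\gamma_jL_r$. Define $w\in\mathcal P$ by $w=w_jL_{r-1}$ on $T_j$, where $w_j=\frac12c_r\tau_j^{r+1}\gamma_j$. If $\hat\varphi_j$ is the coefficient of $L_r$ in $\varphi|_{T_j}$, then

$$\langle\varphi,Ig-\Pi Ig\rangle=2\sum_j(\hat\varphi_j,w_j)_H=\langle\varphi',w\rangle .$$

Put $Z(t)=-\int_t^1AW$. Integration by parts in (5) gives $\langle\varphi',W-Z-w\rangle=0$. Thus

$$W=\Pi Z+w,\qquad Z'=AW,\qquad Z(1)=0.$$

Since $\langle W,Z\rangle=-\frac12\|A^{1/2}\int_0^1W\|^2\le0$, we get $\|W\|_2\le\|w\|_2$. With (8) this proves the first assertion.

In a mode with eigenvalue zero we have $W=w$. Now consider an eigenvalue $\lambda>0$, transform $T_i$ to $(-1,1)$, and put $\varepsilon=2/(\tau_i\lambda)$. Then $W=\varepsilon Z_x$ and $Z-\varepsilon Z_x=aL_r-w_iL_{r-1}$ for some number $a$. Hence

$$Z=aB_r-w_iB_{r-1},\qquad B_k=\sum_{l\ge0}\varepsilon^lL_k^{(l)},$$

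with $B_k(1)=b_k(\varepsilon)$ and $B_k(-1)=(-1)^kb_k(-\varepsilon)$.

The identity $L_k'-L_{k-2}'=(2k-1)L_{k-1}$ gives $b_k=(2k-1)\varepsilon b_{k-1}+b_{k-2}$. Starting from $b_0=1$ and $b_1=1+\varepsilon$, induction shows

$$b_r(\varepsilon)b_{r-1}(-\varepsilon)+b_r(-\varepsilon)b_{r-1}(\varepsilon)=2.$$

Eliminating $a$, we obtain the recursion

$$Z(t_{i-1})=R_iZ(t_i)+2(-1)^r\beta_iw_i. \tag{10}$$

On $T_i$ split $W$ into the parts generated by $Z(t_i)$ and by $w_i$. The first part equals $Z(t_i)\,\beta_i\sum_{l\ge1}\varepsilon^lL_r^{(l)}$. Since $|L_r^{(l)}|\le L_r^{(l)}(1)$, its modulus is at most $(1-\beta_i)|Z(t_i)|$, with equality at $x=1$ for every $\lambda$.

For the second part $Z$ vanishes at $x=1$, so $\int WZ=\varepsilon\int Z_xZ\le0$. Testing $W=\Pi Z+w$ with $W$ bounds this part by $C|w_i|$.

Summing over the modes gives $\|W\|_{L^\infty(T_i)}=\|(1-\beta_i)Z(t_i)\|+\mathcal O(\|w_i\|)$. Solving (10) yields (9). □

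**Lemma 3.4.** *The function $e=U-\Pi Iu$ satisfies*

$$\|Y-y\|_\infty+\|e\|_2+\|\nu e-\kappa W\|_\infty\lesssim\tau^{r+1}M_0, \tag{11}$$

$$\mathrm{err}+\tau^{r+1}M_0\asymp\|e\|_\infty+\tau^{r+1}M_0. \tag{12}$$

*Proof.* Put $\xi(f)=(If)'-\Pi I(f')$. If $f$ is a polynomial of degree $r+1$ on $T_i$, then $(f-If)'$ is a multiple of $L_r$, and so $\xi(f)=0$ there. Taylor's formula therefore gives $\|\xi(f)\|_1\lesssim\tau^{r+1}\|f^{(r+2)}\|_1$.

Applying $\Pi I$ to the state and adjoint equations, we find

$$(Iy)'+A\Pi Iy=\Pi Iu+\xi(y),\qquad-(Ip)'+A\Pi Ip=\Pi Ig-\xi(p).$$

The first equation shows $E:=Y-Iy=S(e-\xi(y))$. Test the second with $\varphi\in\mathcal Y$, $\varphi(0)=0$, and integrate by parts using $p(1)=0$. By (5) this gives $\Pi Ip=S^*(\Pi Ig-\xi(p))$. Since $G=Ig-E$, subtraction from (6) yields

$$\nu e=\kappa W+S^*\bigl(\xi(p)-QE\bigr). \tag{13}$$

Test (13) with $e$ and use $\langle QSe,Se\rangle\ge0$. Lemmas 2.2 and 3.3 give

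$$\|e\|_2\lesssim\|W\|_2+\|\xi(p)\|_1+\|\xi(y)\|_1\lesssim\tau^{r+1}M_0.$$

Lemma 2.2 gives the same bound for $\|E\|_\infty$, and then by (13) for $\|\nu e-\kappa W\|_\infty$. Also $\|y-Iy\|_\infty+\|u-Iu\|_\infty\lesssim\tau^{r+1}M_0$. This proves (11).

At the Gauss points $\Pi Iu=Iu$. On $\mathcal P$, the maximum over these points is equivalent to $\|\cdot\|_\infty$. This proves (12). □

We now compare the sum in (9) with $\Phi$. For $\lambda>0$ and real weights $|\gamma_j|\lesssim1$ let

$$X^\gamma(i,m)=\sum_{j=i+1}^mR_{i+1}\cdots R_{j-1}\,\beta_j\tau_j^{r+1}\gamma_j,\qquad\Phi^\gamma(i,m)=\sum_k(-1)^{r(k-1)}\tau_{j_k}^{r+1}\gamma_{j_k}.$$

The superscript is omitted if all weights equal one.

**Lemma 3.5.** *Let $\eta=1/\lambda$. There is a number $\omega$ with $|\omega|\le\mathrm e^{-cD(i,m)}$ and $|1-\omega|\lesssim D(i,m)$ such that*

$$|X^\gamma(i,m)-\omega\,\Phi^\gamma(i,m)|\lesssim\sum_{j=i+1}^md_j\,\mathrm e^{-cD(i,j)}\bigl(\tau^{r+1}+|\Phi^\gamma(i,j)|\bigr). \tag{14}$$

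*In particular,*

$$|X^\gamma(i,m)-\Phi^\gamma(i,m)|\lesssim D(i,m)\Bigl(\tau^{r+1}+\max_{i\le j\le m}|\Phi^\gamma(i,j)|\Bigr). \tag{15}$$

*Proof.* The polynomial $b_r$ has degree $r$, positive coefficients, and $b_r(0)=1$. Hence $|R|<1$ and $0<\beta<1$ on $(0,\infty)$. For $z\to0$ we have $1-R(z)\asymp z$ and $\beta(z)=\mathcal O(z)$. For $z\to\infty$ we have $1-(-1)^rR(z)\asymp1/z$ and $1-\beta(z)\asymp1/z$.

Put $(R_j^0,\beta_j^0)=((-1)^r,1)$ for long steps and $(R_j^0,\beta_j^0)=(1,0)$ for short steps. Then

$$|R_j-R_j^0|+|\beta_j-\beta_j^0|\lesssim d_j,\qquad|R_j|\le\mathrm e^{-cd_j},\qquad1-\beta_j\asymp\min\{1,\eta/\tau_j\}. \tag{16}$$

Let $\omega_j=\prod_{i<l<j}R_lR_l^0$. As $d_j\le1$, we have $|\omega_j|\lesssim\mathrm e^{-cD(i,j)}$ and $|\omega_j-\omega_{j+1}|\lesssim d_j|\omega_j|$. The $j$th term of $X^\gamma$ equals

$$\omega_j\bigl(\Phi^\gamma(i,j)-\Phi^\gamma(i,j-1)\bigr)+\mathcal O\bigl(|\omega_j|d_j\tau^{r+1}\bigr).$$

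Summation by parts gives the assertion with $\omega=\omega_{m+1}$. □

The last lemma shows that weakly damped windows control all other windows. For $0<\theta\le1$ let $\Gamma_s^\theta$ be the supremum (7) with the constraint $D(i,m)\le\theta$.

**Lemma 3.6.** *For all $\eta>0$ and $i<m$,*

$$\varrho_i|\Phi(i,m)|\le5n^3\,\Gamma_s^\theta,\qquad\text{where }n=\lceil D(i,m)/\theta\rceil.$$

*In particular, $\Gamma_s\le5\lceil1/\theta\rceil^3\,\Gamma_s^\theta$.*

*Proof.* First let $(a,b]\subset(i,m]$ contain only long steps. Replace $\eta$ by $\eta/n$. This leaves $\Phi(a,b)$ unchanged, divides $D(a,b)$ by $n$, and decreases $\varrho_a$ by a factor of at most $n^2$. Hence, at the original scale,

$$\varrho_a|\Phi(a,b)|\le n^2\,\Gamma_s^\theta. \tag{17}$$

Now group the short steps $j\in(i,m]$ by the value of $\lfloor D(i,j)/\theta\rfloor$. There are at most $n+1$ groups. If $a$ and $b$ are the first and last member of a group, then $D(a,b)\le\theta$, and so $\varrho_a|\Phi(a,b)|\le\Gamma_s^\theta$.

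The long steps outside these windows form at most $n+2$ windows $(a,b]$ to which (17) applies. In every window used, either $a=i$ or step $a$ is short, so $\varrho_a\ge\varrho_i$. Finally, $\Phi(i,m)$ is a signed sum of the values of $\Phi$ on these windows, and $(n+1)+(n+2)n^2\le5n^3$. □

*Proof of Theorem 3.1.* The first estimate is contained in (11).

*Upper bound.* Lemma 3.6 with $\theta=1$ gives $\varrho_i|\Phi(i,j)|\lesssim(1+D(i,j))^3\,\Gamma_s$. Moreover,

$$\sum_{j>i}d_j\,\mathrm e^{-cD(i,j)}(1+D(i,j))^3\le\int_0^\infty\mathrm e^{-cx}(2+x)^3\,\mathrm dx\lesssim1.$$

By (14) and (16), for all $\lambda>0$ and $i<m$,

$$(1+\lambda)^{-s}(1-\beta_i)|X(i,m)|\lesssim\tau^{r+1}+\Gamma_s.$$

For $\lambda=0$ the left hand side vanishes. With $X$ evaluated at $A$, the sum in (9) equals

$$X(i,N)\gamma_N+\sum_{i<j<N}X(i,j)(\gamma_j-\gamma_{j+1}).$$

Applying (8) to $(1+A)^sg$, we obtain for arbitrary $g$

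$$\|W\|_\infty\lesssim(\tau^{r+1}+\Gamma_s)\,\|(1+A)^sg\|_{W^{r+1,1}}. \tag{18}$$

The upper bound for $\mathcal E_s$ follows from (11) and (12).

*Test problems.* Let $v$ belong to the spectral subspace on which $A\ge1$. Let $\psi$ be a smooth real function with $\psi(1)=\psi'(1)=0$. Then

$$y=\nu^{-1}\psi A^{-2}v,\qquad p=\psi A^{-1}v+\psi'A^{-2}v,\qquad g=\psi v-\psi''A^{-2}v \tag{19}$$

solve the optimality system for the data $y_d=y+g$ and $y_0=y(0)$.

*The bound $\mathcal E_s\gtrsim\tau^{r+1}$.* Let $v$ be a unit eigenvector with eigenvalue in $[1,c_A]$, and let $t^*$ be a Gauss point in an interval of length $\tau$. Take $\psi=\tau^2\chi((t-t^*)/\tau)$, where $\chi$ is a fixed smooth function with $\chi(0)=0$ and $\chi'(0)=1$. Choose the support of $\chi$ so small that $\psi$ vanishes near all Lobatto points.

Then $Iy_d=0$ and $y_0=0$, so $U=0$. On the other hand, $\|u(t^*)\|\gtrsim\tau$ and $M_s\lesssim\|\psi\|_{W^{r+3,1}}\lesssim\tau^{-r}$.

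*The bound $\mathcal E_s\gtrsim\Gamma_s$ for $\kappa>0$.* We may assume $\Gamma_s>0$. Fix a small constant $\theta<1/c_A$. Choose $\eta,i,m$ with $D(i,m)\le\theta$ and $\varrho_i|\Phi(i,m)|\ge\frac12\Gamma_s^\theta$. By Lemma 3.6 this number is positive, so $\eta<\tau\le1$. After dropping trailing short steps, step $m$ is long. The definition of $\Gamma_s^\theta$ gives $|\Phi(i,j)|\le2|\Phi(i,m)|$ for $i\le j\le m$.

By (S) there is an eigenvalue $\lambda\in[1/\eta,c_A/\eta]$, with unit eigenvector $v$. Every short step in the window satisfies $\tau_j\le\theta\eta<1/\lambda$. The window therefore has the same long steps at the scale $1/\lambda$, and at that scale $D(i,m)\le c_A\theta$. If $\theta$ is small enough, (15) gives $|X(i,m)|\ge\frac12|\Phi(i,m)|-C\tau^{r+1}$. With (16) and Lemma 3.6 we conclude

$$\lambda^{-s}(1-\beta_i)|X(i,m)|\ge c\,\Gamma_s-C\tau^{r+1}. \tag{20}$$

Now let $\chi$ be a fixed smooth function which equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define $\psi$ by

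$$\psi^{(r)}(t)=\chi\bigl((t-t_{m-1})/\tau_m\bigr),\qquad\psi=0\text{ on }[t_m,\infty).$$

Since step $m$ is long, $\|\psi\|_{W^{r+1+k,1}}\lesssim\tau_m^{-k}\le\lambda^k$ for $k=0,1,2$. The solution (19) thus has $M_0\lesssim1$ and $M_s\lesssim\lambda^s$.

For this solution $\gamma_j=v$ for $j<m$, $\|\gamma_m\|\lesssim1$, and $\gamma_j=0$ for $j>m$. By (9), (11) and (12),

$$\mathrm{err}\ge c(1-\beta_i)|X(i,m)|-C\tau^{r+1}.$$

Together with (20) this gives $\mathcal E_s\ge c\,\Gamma_s-C\tau^{r+1}$. The last term is absorbed by the bound $\mathcal E_s\gtrsim\tau^{r+1}$. □

**Remark 3.7.** For $\kappa=1$ one may use $y_d$ itself in place of $Iy_d$, as in [11]. This adds $y_d-Iy_d$ to $\xi(p)$ in (13), and $\|y_d-Iy_d\|_1\lesssim\tau^{r+1}M_0$. All our estimates therefore hold for that variant up to additive terms of order $\tau^{r+1}M_0$.

## 4 Conditions on the variable time step size

For $\kappa=0$, Theorem 3.1 gives order $r+1$ on all grids. From now on let $\kappa>0$, and put

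$$\delta=\max_i|\tau_{i+1}-\tau_i|,\qquad\sigma=\min_i\tau_i,\qquad\mu=\sum_{j=1}^N\frac1{\tau_j}.$$

### 4.1 Sufficient conditions

**Corollary 4.1.** *Let $\delta_r=\delta$ for odd $r$ and $\delta_r=\tau$ for even $r$. On every grid,*

$$\mathcal E_s\lesssim\tau^{r+1}+\Gamma_s\lesssim\tau^{r+1}\Bigl(1+\frac{\delta_r}{(\tau^2+\sigma)^{1-s}}\Bigr)\lesssim\tau^{r+\min\{1,2s\}}. \tag{21}$$

*Moreover, $\mathcal E_0\lesssim\tau^{r+1}$ in each of the following cases:*

1. *$\tau_j\lesssim\tau_i$ for all $j>i$;*
2. *$r$ is odd and $\delta\lesssim\tau^2+\sigma$;*
3. *$r$ is odd and the sequence $(\tau_j)$ consists of a bounded number of monotone pieces.*

*Proof.* Consider a window with $D(i,m)\le1$. A long step satisfies $\tau_j\le\tau^2d_j/\eta$. The long steps of the window therefore have total length $\ell\le\min\{1,\tau^2/\eta\}$. For even $r$ we use $|\Phi|\le\tau^r\ell$.

For odd $r$, successive long steps differ by at most $\delta$. Indeed, either they are neighbours, or both have a short neighbour and lie in $(\eta,\eta+\delta]$. Pairing them gives $|\Phi|\le\tau^{r+1}+(r+1)\delta\tau^{r-1}\ell$.

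Only $\eta<1$ contributes to (7), so $\varrho_i\le1$. Furthermore,

$$\varrho_i\,\ell\le\frac{\tau^2\eta^s}{\max\{\tau^2,\eta,\sigma\}}\le\tau^2\max\{\tau^2,\sigma\}^{s-1}.$$

This proves (21) and case 2. In case 1 the window contains at most $C\tau_i/\eta$ long steps, while $\varrho_i\le\eta/\tau_i$. In case 3 each monotone piece contributes an alternating sum of modulus at most $\tau^{r+1}$. □

Case 1 covers quasi-uniform grids and grading towards the final time. By (21), the spatial regularity $s=1/2$ of $g$ removes all conditions on the grid. For Dirichlet problems this regularity requires $y_d$ to vanish on the boundary.

### 4.2 Sharpness for odd degree

For $N\ge2$ and $\eta=1/\mu$, all steps are long and $D(1,N)\le1$. Hence

$$\Gamma_0\ge\frac1{\mu\tau_1}\Bigl|\sum_{j=2}^N(-1)^{rj}\tau_j^{r+1}\Bigr|. \tag{22}$$

For integers $n\ge K\ge1$ and $J\ge0$, let $\mathcal G(n,K,J)$ be the grid with the step sizes

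$$\delta\cdot\bigl(\underbrace{2^{-J},\,2^{-J+1},\dots,\tfrac12}_{J\text{ steps}},\ 1,2,3,\dots,K,\ \underbrace{K,\dots,K}_{n\text{ steps}},\ \underbrace{K+1,K,\ \dots,\ K+1,K}_{n\text{ pairs}}\bigr).$$

The factor $\delta$ makes the total length one, and it equals the largest difference of neighbouring steps. Neighbouring steps have ratio at most two, and

$$\tau\asymp\frac1n,\qquad\delta\asymp\frac1{nK},\qquad\sigma=\tau_1=2^{-J}\delta,\qquad\mu\asymp\frac1\sigma+\frac{\log K}\delta+\frac1{\tau^2}. \tag{23}$$

**Theorem 4.2.** *Let $r$ be odd, let $\kappa>0$, and assume* (S). *If $K\log K\le n$ or $2^J\ge\log K$, then on $\mathcal G(n,K,J)$*

$$\mathcal E_0\asymp\tau^{r+1}\Bigl(1+\frac\delta{\tau^2+\sigma}\Bigr).$$

*In particular, $\mathcal E_0\asymp\delta\,\tau^{r-1}$ if $2^J\ge n$.*

*Proof.* The upper bound is (21). In the sum in (22), the monotone part of the grid contributes at most $\tau^{r+1}$ in modulus. The pairs contribute

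$$n\delta^{r+1}\bigl((K+1)^{r+1}-K^{r+1}\bigr)\asymp\delta\tau^{r-1}$$

in modulus. Under either hypothesis, (23) gives $\mu\sigma\asymp1+\sigma/\tau^2$. The lower bound now follows from Theorem 3.1. If $2^J\ge n$, then $\sigma\lesssim\tau^2\lesssim\delta$, which gives the last assertion. □

For CN1 and G1 and $2^J\ge n$, the worst case error is thus $\mathcal E_0\asymp\delta$. As $K$ runs from $n$ down to $1$, the quantity $\delta$ runs through all orders of magnitude from $\tau^2$ to $\tau$. So (3) is sufficient for second order, but it ceases to be sufficient if $\tau^2$ is replaced by any $f(\tau)$ with $f(\tau)/\tau^2\to\infty$ as $\tau\to0$.

### 4.3 Mesh generating functions and even degree

**Theorem 4.3.** *Let $\kappa>0$, assume* (S), *and let $t_i=(i/N)^\alpha$ with fixed $\alpha\ge1$ and $N\ge2$. For odd $r$ we have $\mathcal E_0\asymp N^{-r-1}$. For even $r$,*

$$\mathcal E_0\asymp\begin{cases}N^{-r-2+\alpha},&1\le\alpha<2,\\ N^{-r},&\alpha>2,\end{cases}$$

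*and $N^{-r}/\log N\lesssim\mathcal E_0\lesssim N^{-r}$ if $\alpha=2$. The constants may depend on $\alpha$.*

*Proof.* The steps are monotone, so the odd case follows from Corollary 4.1 and Theorem 3.1.

Let $r$ be even. We have $\tau_j\asymp j^{\alpha-1}N^{-\alpha}$, so $\tau\asymp N^{-1}$ and $\sigma=N^{-\alpha}$. The upper bounds follow from (21). The sum in (22) is comparable to $N^{-r}$, and $\mu\tau_1\asymp\sum_{j\le N}j^{1-\alpha}$. The latter is comparable to $N^{2-\alpha}$ for $\alpha<2$, to $\log N$ for $\alpha=2$, and to $1$ for $\alpha>2$. Theorem 3.1 gives the lower bounds. □

For $\alpha>2$ these grids have a $C^2$ generating function and satisfy (3). Hence (3) does not secure order $r+1$ for the Galerkin and Lobatto schemes of even degree.

## 5 Examples

### 5.1 Solutions which are polynomial in time

The test problems of Section 3 depend on the grid and may have $y_0\ne0$. We now show that the loss also occurs for fixed problems with $y_0=0$.

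Let $A\ge1$ and $v\in H$, and consider (19) with

$$\psi(t)=t^{\max\{r-2,\,1\}}(1-t)^2. \tag{24}$$

Then $y_0=0$ and $M_s\lesssim\|(1+A)^sv\|$. The functions $y$, $p$ and $u$ are polynomials in $t$ with values in the domain of $A$.

**Lemma 5.1.** *Let $\kappa>0$. Consider $\mathcal G(n,K,J)$ with $2^J\ge n$, and with $K=1$ if $r$ is even. There is a constant $C_0$ such that the problem* (19), (24) *satisfies*

$$\|e\|_{L^\infty(T_1)}\ge c\,\delta\tau^{r-1}\|v_\sigma\|-C\tau^{r+1}\|v\|,$$

*where $v_\sigma$ is the component of $v$ with eigenvalues in $[C_0/\sigma,16C_0/\sigma]$.*

*Proof.* By (18) and (21) with $s=1/2$, the term $\psi''A^{-2}v$ of $g$ contributes $\mathcal O(\tau^{r+1}\|v\|)$ to $W$. For the term $\psi v$, the vectors in (9) are $\gamma_jv$, where the real number $\gamma_j$ is an average of $\psi^{(r)}$ over $T_j$.

At any scale $\eta<\sigma$ we have $\Phi^\gamma(1,m)=\sum_{j=2}^m(-1)^{rj}\tau_j^{r+1}\gamma_j$. We claim that

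$$\max_m|\Phi^\gamma(1,m)|\lesssim\delta\tau^{r-1},\qquad|\Phi^\gamma(1,N)|\ge c\,\delta\tau^{r-1}-C\tau^{r+1}. \tag{25}$$

Let $t_*$ be the point at which the pairs begin. The part of the grid before $t_*$ has length between $nK\delta$ and $3nK\delta$, and the rest has length between $2nK\delta$ and $3nK\delta$. Hence $t_*\in[1/4,3/5]$.

Let $r$ be odd. By summation by parts and (8), the monotone part contributes $\mathcal O(\tau^{r+1})$ to each partial sum. Each pair contributes, with a sign common to all pairs,

$$\delta^r\,\frac{(K+1)^{r+1}-K^{r+1}}{2K+1}\int_{\text{pair}}\psi^{(r)}\,\mathrm dt+\mathcal O(\tau^{r+2}).$$

The factor in front of the integral is comparable to $\delta\tau^{r-1}$. The integral $\int_{t_*}^1\psi^{(r)}$ equals $-\psi(t_*)$ for $r=1$ and $r!\,(1-t_*)$ for $r\ge3$, so it is bounded away from zero. As $\tau^2\lesssim\delta$, this proves (25).

Let $r$ be even and $K=1$. Then $\delta\asymp\tau$, and the first bound in (25) is immediate. Also $t_*=1/4+\mathcal O(\tau)$, and

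$$\Phi^\gamma(1,N)=\delta^r\Bigl(\int_0^{1/4}\psi^{(r)}\,\mathrm dt+\frac{2^{r+1}+1}3\int_{1/4}^1\psi^{(r)}\,\mathrm dt\Bigr)+\mathcal O(\tau^{r+1}).$$

The bracket equals $-11/8$ for $r=2$ and is positive for $r\ge4$. So (25) holds again.

Since $2^J\ge n$, (23) gives $\mu\asymp1/\sigma$. For $\lambda\ge C_0/\sigma$ with $C_0>1$, all steps are long at the scale $1/\lambda$, and $D(1,N)\le\mu/\lambda\lesssim1/C_0$. If $C_0$ is large enough, (15) and (25) give

$$|X^\gamma(1,N)|\ge c\,\delta\tau^{r-1}-C\tau^{r+1}.$$

For $\lambda\le16C_0/\sigma$ we have $1-\beta_1\gtrsim1$. The assertion follows from (9), Parseval's identity and (11). □

### 5.2 The heat equation

Let $H=L^2(0,1)$ and $A=-\partial_x^2$ with homogeneous Dirichlet conditions. For every $v\in H$, the solution (19), (24) has the regularity required in [1, Theorem 3.2]. For $v\equiv1$ we have

$$A^{-1}v=\frac{x(1-x)}2,\qquad A^{-2}v=\frac{x-2x^3+x^4}{24},$$

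so $y_d$, $y$, $p$ and $u$ are polynomials in $(t,x)$.

**Theorem 5.2.** *Let $\kappa>0$, and consider the problems* (19), (24) *for this operator.*

1. *For $v\equiv1$ we have $\mathrm{err}\lesssim\tau^{r+1/2}$ on every grid, and $\mathrm{err}\asymp\tau^{r+1/2}$ on $\mathcal G(2^J,1,J)$ for all large $J$.*
2. *Let $r$ be odd. For every sequence of grids $\mathcal G(n,K,J)$ with $2^J\ge n$ and $\delta/\tau^2\to\infty$, there is a fixed $v\in H$ for which $\mathrm{err}/\tau^{r+1}$ is unbounded.*
3. *For $2\le q\le\infty$ we have $\|U-\Pi Iu\|_q\lesssim\tau^{r+2/q}\|v\|$ on every grid. On $\mathcal G(2^J,1,J)$ with $J$ large, this bound is attained up to a constant by an eigenvector $v$ depending on $J$.*

*Proof.* 1. The sine coefficients of $v\equiv1$ are $2\sqrt2/(k\pi)$ for odd $k$ and zero for even $k$. Split $v=v_1+v_2$, where $v_1$ contains the modes with $k\le1/\tau$. Then $\|(1+A)^{1/2}v_1\|\lesssim\tau^{-1/2}$ and $\|v_2\|\lesssim\tau^{1/2}$. Apply (21) with $s=1/2$ to $v_1$ and with $s=0$ to $v_2$. By linearity this gives the upper bound.

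On $\mathcal G(2^J,1,J)$ we have $\delta\asymp\tau$ and $\sigma\asymp\tau^2$. Thus $\|v_\sigma\|\asymp\sigma^{1/4}\asymp\tau^{1/2}$ for large $J$. Lemma 5.1 and (12) give the lower bound.

2. By Lemma 5.1 and (12), the bounded linear maps which send $v$ to the values of $\tau^{-r-1}(U-u)$ at the Gauss points have norms at least $c\,\delta/\tau^2-C$. The uniform boundedness principle provides $v$.

3. The upper bound follows from Hölder's inequality, since $\|e\|_2\lesssim\tau^{r+1}M_0$ and $\|e\|_\infty\lesssim\tau^rM_0$. For the lower bound take a unit eigenvector $v=v_\sigma$. Lemma 5.1 and the equivalence of norms on $T_1$ give $\|e\|_q\gtrsim\sigma^{1/q}\tau^r\asymp\tau^{r+2/q}$. □

For $r=1$, the third assertion shows that, with distributed control, midpoint superconvergence in $L^2$ (compare [6, Lemma 4.2] and [11]) extends to no $L^q$ with $q>2$ under bounded step size ratios alone.

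**Remark 5.3.** The constants in Lemma 5.1 do not depend on $A\ge1$. The lemma therefore also applies after discretization by linear finite elements on a uniform mesh of size $h$. The discrete eigenvalues satisfy $(k\pi)^2\le\lambda_k\le3(k\pi)^2$ for $1\le k<1/h$. On $\mathcal G(2^J,1,J)$ with $J$ large, one of them lies in the required interval as soon as $h\le c\tau$. The worst case time discretization error is then of order $\tau^r$, even if $h$ is proportional to $\tau$.

## 6 Conclusion

Under assumption (S), the worst case error of the control at the Gauss points is comparable to $\tau^{r+1}+\kappa\Gamma_s$ on every time grid. This separates the three schemes of Apel and Flaig. The midpoint scheme needs no step size condition, while for the Störmer-Verlet and Galerkin schemes the bound in (3) cannot be enlarged. For even degree and $\kappa>0$, smooth grading towards the initial time can already cost a full order.

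The state keeps order $r+1$ on all grids, so monitoring its rate of convergence in the maximum norm does not reveal the loss. Within the family (4), Gauss quadrature of the tracking term is the only choice which gives full order for the control on all grids and for all solutions with $M_0<\infty$.

We have not treated constraints, boundary control or operators which are not self-adjoint, and we have not tracked the dependence of the constants on $\nu$.
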